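\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact Priority Conditions for the Efficiency-adjusted Deferred Acceptance Mechanism beyond Partial Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

This paper studies the efficiency-adjusted deferred acceptance (EADA) and stable improvement cycles (SIC) mechanisms under acyclic priorities. Kitahara and Okumura (2026a) prove that EADA is constrained efficient when priorities are transitive, and ask for a necessary and sufficient condition. We consider a version of EADA that agrees with theirs on partial orders, in which an eliminated student asserts priority only at schools that have just rejected her. For given capacities and tie-breaking, it is constrained efficient at every preference profile if and only if the priorities contain no configuration that we call a trap. The same characterization holds for their version if no school orders four students in a chain with no other comparison among them. For either version, and for SIC, the attainable matchings are exactly the constrained efficient ones at every profile if and only if each failure of transitivity starts from a student whose priority guarantees her a seat. Finally, deciding whether EADA, or SIC, is always constrained efficient is coNP-complete, even with unit capacities and linear priorities from which one comparison has been deleted.

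\newpage

\section{Introduction}

In the school choice model of Abdulkadiro\u{g}lu and S\"{o}nmez (2003), priorities determine which complaints an assignment must avoid. When some students are not ranked against each other, running deferred acceptance after tie-breaking also avoids complaints that nobody is entitled to make, and students may be worse off as a result. The natural goal is then a constrained efficient matching, that is, a stable matching that no other stable matching Pareto dominates.

For weak priority orders, this goal is reached by the stable improvement cycles (SIC) mechanism of Erdil and Ergin (2008). It is also reached by the efficiency-adjusted deferred acceptance (EADA) mechanism of Kesten (2010), simplified by Tang and Yu (2014). The cycle approach has been carried to consent by Dur et al. (2019), to partial orders by Kitahara and Okumura (2021), and to choice correspondences by Erdil and Kumano (2019) and Bando et al. (2025).

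The work closest to this paper is Kitahara and Okumura (2026a). Their main theorem states that EADA is constrained efficient under partial orders, and Kitahara and Okumura (2026b) apply it to adjusted priorities. Together with Kitahara and Okumura (2021, 2024), it implies that each mechanism attains exactly the constrained efficient matchings as the tie-breaking varies. They also show that both mechanisms can fail under acyclic priorities that are not transitive, which arise when students waive priority in favor of selected others. They leave open a necessary and sufficient condition for their results.

We look for conditions on priorities and capacities under which these results hold at every preference profile. Outside partial orders, one detail of EADA matters. An eliminated student may assert her priority at the schools that have just rejected her, or at all remaining schools that she prefers to her assignment. We call these the rejection rule and the preference rule. They coincide on partial orders. Kitahara and Okumura (2026a) state the preference rule, but their argument for acyclic priorities needs the rejection rule, as Example 1 shows. We treat both.

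Our main result, Theorem 1, replaces transitivity by an exact condition. Under the rejection rule, EADA with a given tie-breaking is always constrained efficient if and only if there is no \emph{trap}. A trap combines a failure of transitivity at one school with a cycle of exchanges that can exploit it. The same condition is necessary and sufficient for the EADA outcome always to be an SIC outcome for the same tie-breaking. Under the preference rule, the condition remains necessary. It is sufficient if no school orders four students in a chain with no other comparison among them.

The remaining results hold under both rules. Theorem 2 gives a sufficient condition and a necessary condition for constrained efficiency of SIC and for outcome equivalence. These conditions coincide in markets with two pure lottery schools and enough students. Theorem 3 characterizes when either mechanism attains exactly the constrained efficient matchings. With unit capacities, this requires transitivity. Theorem 4 shows that deciding whether EADA, or SIC, is always constrained efficient is coNP-complete, and that there are minimal counterexamples with arbitrarily many schools.

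Our approach follows Ergin (2002), who characterizes the linear priorities under which deferred acceptance is always efficient. Ehlers and Erdil (2010) study the corresponding question with ties. A trap is one of Ergin's generalized cycles with additional requirements. Ergin shortens every generalized cycle to one with two schools, whereas Theorem 4 rules out any such shortening here. Kuramochi and Nakamura (2026) use cycles of arbitrary length to answer a different question, on envy in teacher assignment. Cseh and Juhos (2018) study intransitive preferences in the marriage problem, but their hardness results concern a given profile rather than all profiles.

\section{Model}

There are finite sets $I$ of students and $S$ of schools. School $s$ has $q_{s}\geq 1$ seats and an asymmetric priority relation $\succ_{s}$ on $I$. We call $(\succ,q)$ a \textbf{structure}. Student $i$ has a strict preference $P_{i}$ over $S\cup\{\emptyset\}$, where $\emptyset$ is the outside option. We describe $P_{i}$ by her \textbf{list}, which contains in order the schools that she prefers to $\emptyset$. The structure is held fixed while the profile $P$ varies.

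A \textbf{matching} $\mu$ gives each student $i$ an element $\mu(i)\in S\cup\{\emptyset\}$, so that the set $\mu(s)$ of students at $s$ has at most $q_{s}$ members. Student $i$ \textbf{desires} $s$ at $\mu$ if $sP_{i}\mu(i)$. A matching is \textbf{individually rational} if nobody prefers $\emptyset$ to her assignment, and \textbf{non-wasteful} if every desired school is full. It is \textbf{fair} for $\succ$ if no student who desires a school $s$ has priority at $s$ over a member of $\mu(s)$. It is \textbf{stable} for $\succ$ if it has all three properties.

A matching $\nu$ \textbf{weakly dominates} $\mu$ if no student prefers $\mu$ to $\nu$, and \textbf{dominates} $\mu$ if in addition $\nu\neq\mu$. A stable matching that no stable matching dominates is \textbf{constrained efficient}. We write $\mathcal{M}_{P}^{\ast}(\succ)$ for the set of these matchings.

\begin{remark}
(Erdil, 2014; Kitahara and Okumura, 2026a, Lemma 2) Suppose that $\nu$ weakly dominates an individually rational and non-wasteful matching $\mu$. Then $\nu$ has these two properties, and $|\nu(s)|=|\mu(s)|$ for every $s$.
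\end{remark}

\subsection{Priority orders}

Let $\succ_{s}^{+}$ be the transitive closure of $\succ_{s}$. \emph{Throughout the paper, every $\succ_{s}$ is acyclic}, meaning that $\succ_{s}^{+}$ is irreflexive. If $\succ_{s}=\succ_{s}^{+}$, then $\succ_{s}$ is a \textbf{partial order}.

We call $(k,i,j)$ an \textbf{intransitive triple} at $s$ if
\begin{equation*}
k\succ_{s}i\succ_{s}j\quad\text{and}\quad k\nsucc_{s}j,
\end{equation*}
and we call $k$ its \textbf{head}. For instance, such a triple appears when $k$ waives her priority over $j$ but keeps her priority over $i$. Whenever $k\succ_{s}^{+}j$ and $k\nsucc_{s}j$, the first three students of a shortest chain from $k$ to $j$ form an intransitive triple with head $k$.

A \textbf{bare chain} at $s$ consists of students $k'\succ_{s}k\succ_{s}i\succ_{s}j$ with $k'\nsucc_{s}i$, $k'\nsucc_{s}j$ and $k\nsucc_{s}j$. Partial orders contain no bare chain. Neither does a linear order from which at most two comparisons have been deleted.

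\subsection{Linear order extensions}

An \textbf{extension} of $\succ$ is a profile $\succ^{\ast}$ of linear orders with $\succ_{s}\,\subseteq\,\succ_{s}^{\ast}$ for every $s$. The set $\mathcal{E}(\succ)$ of extensions is nonempty and equals $\mathcal{E}(\succ^{+})$. Stability for an extension implies stability for $\succ^{+}$, which implies stability for $\succ$.

Given $\succ^{\ast}$, a set $N\subseteq I$ \textbf{excludes} student $a$ at school $s$ if
\begin{equation*}
|N|=q_{s}\quad\text{and}\quad b\succ_{s}^{\ast}a\text{ for all }b\in N.
\end{equation*}
Thus, an individually rational matching $\mu$ is stable for $\succ^{\ast}$ exactly when each $\mu(s)$ excludes every student who desires $s$.

\begin{remark}
(Gale and Shapley, 1962) Under linear priorities, student-proposing deferred acceptance (DA) yields a stable matching that weakly dominates every stable matching.
\end{remark}

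\begin{remark}
Let $N$ and $D$ be disjoint sets of students. Some linear order containing $\succ_{s}$ ranks all of $N$ above all of $D$ if and only if there are no $d\in D$ and $b\in N$ with $d\succ_{s}^{+}b$.
\end{remark}

Necessity in Remark 3 is clear. For sufficiency, take any linear order containing $\succ_{s}$. Move to the bottom, without changing their relative order, the members of $D$ and all students who are $\succ_{s}^{+}$-below a member of $D$.

\section{EADA mechanism}

We use the simplified form of EADA in Tang and Yu (2014) and Kitahara and Okumura (2026a).

\begin{description}
\item[Round $0$] Fix $\succ^{\ast}\in\mathcal{E}(\succ)$, and put $I^{1}=I$ and $S^{1}=S$. Every student starts with her true list.

\item[Round $r\geq 1$] Let $G^{r}$ be the problem with students $I^{r}$, schools $S^{r}$, the current lists and the priorities $\succ^{\ast}$. Run DA in $G^{r}$. Let $\hat{\mu}^{r}$ agree with its result on $I^{r}$ and with $\hat{\mu}^{r-1}$ on the other students.

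Let $S^{r+1}$ be the set of schools that reject somebody in this run, and let $I^{r+1}$ be the set of students assigned to them. The students in $E^{r}=I^{r}\setminus I^{r+1}$ are \textbf{eliminated}, and the schools outside $S^{r+1}$ are dropped from all lists.

Each $k\in E^{r}$ \textbf{claims} certain schools in $S^{r+1}$, specified below. If $k$ claims $s$, then $s$ is \textbf{struck} from the list of every $i\in I^{r+1}$ who lists $s$ and satisfies $k\succ_{s}i$.
\end{description}

Some student is eliminated in every round. Indeed, if DA matches all of $I^{r}$, then a school that receives an application in its last step has never rejected anybody. The mechanism stops at the first round $K$ with $I^{K+1}=\emptyset$, and its outcome is $EA_{P}(\succ,\succ^{\ast})=\hat{\mu}^{K}$.

We consider two specifications of the claims of a student $k\in E^{r}$.

\begin{itemize}
\item Under the \textbf{rejection rule}, $k$ claims the schools that rejected her in Round $r$.

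\item Under the \textbf{preference rule}, $k$ claims every $s\in S^{r+1}$ with $sP_{k}\hat{\mu}^{r}(k)$.
\end{itemize}

The preference rule adds claims only on schools that were struck earlier from $k$'s own list. Under partial orders, the student who struck such a school from $k$'s list also struck it from the lists of the remaining students below $k$. The two rules then produce the same run, so both generalize the mechanism in the next remark.

\begin{remark}
(Kitahara and Okumura, 2026a, Theorem 1) If every $\succ_{s}$ is a partial order, then $EA_{P}(\succ,\succ^{\ast})\in\mathcal{M}_{P}^{\ast}(\succ)$ for all $P$ and all $\succ^{\ast}\in\mathcal{E}(\succ)$.
\end{remark}

Theorem 2 of the same paper states that, under acyclic priorities, no stable matching dominates the EADA outcome. With the preference rule, which is the rule printed there, this statement fails.

\subsubsection*{\textbf{Example 1}}

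Let $I=\{h,k,i,j,b\}$ and $S=\{s,t,u\}$, with $q_{s}=q_{t}=1$ and $q_{u}=2$. The lists are
\begin{equation*}
P_{h}:t,s,\qquad P_{j}:s,t,\qquad P_{k},P_{i},P_{b}:s,u.
\end{equation*}
Let $\succ_{s}=\{(k,i),(i,j),(i,b)\}$, and let $\succ_{t}$ and $\succ_{u}$ be empty. The extension ranks the students as $h,k,i,j,b$ at $s$, puts $j$ first at $t$, and puts $i$ and $b$ in the first two places at $u$.

Round 1 assigns $h$ to $s$, $j$ to $t$, and $i,b$ to $u$. Every school rejects somebody, so only $k$ is eliminated, and $s$ is struck from $i$'s list. Round 2 assigns $j$ to $s$, $h$ to $t$, and $i,b$ to $u$. The only rejection is that of $b$ by $s$, so $h$, $i$ and $b$ are eliminated.

Under the preference rule, $i$ now claims $s$, which is struck from $j$'s list. In the final matching, $s$ is empty and $j$ and $k$ are unmatched. Giving $s$ to $k$ yields a stable matching that dominates this outcome.

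\medskip

The proof of Lemma 1 in Kitahara and Okumura (2026a) treats a claimant as having been rejected in the round just completed. This is what the rejection rule requires. Their Theorem 1 is unaffected, and their Theorem 2 holds in the following form.

\begin{proposition}
Under the rejection rule, no matching that is stable for $\succ$ dominates $EA_{P}(\succ,\succ^{\ast})$.
\end{proposition}

The Appendix proves this proposition and all theorems below.

\section{SIC mechanism}

A \textbf{stable improvement cycle} of $\mu$ for $\succ$ is a sequence of distinct matched students $i_{1},\dots,i_{n}$, with $n\geq 2$ and $i_{n+1}=i_{1}$, that satisfies two conditions for every $l$. First, $i_{l}$ desires $\mu(i_{l+1})$. Second, nobody who desires that school has priority over $i_{l}$ there. Executing the cycle moves each $i_{l}$ to $\mu(i_{l+1})$.

The SIC mechanism starts from the DA outcome for some $\succ^{\ast}\in\mathcal{E}(\succ)$ and executes stable improvement cycles for $\succ$ until none is left. Let $\mathcal{SI}_{P}(\succ,\succ^{\ast})$ be the set of its possible outcomes. We use three known facts.

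\begin{remark}
(Kitahara and Okumura, 2026a, Lemma 6) Executing a stable improvement cycle of a stable matching gives a stable matching. Hence every SIC outcome is stable.
\end{remark}

\begin{remark}
(Erdil and Ergin, 2008) Under weak priority orders, and in particular under linear orders, a stable matching that is dominated by a stable matching has a stable improvement cycle.
\end{remark}

\begin{remark}
(Kitahara and Okumura, 2021) If every $\succ_{s}$ is a partial order, then the union of $\mathcal{SI}_{P}(\succ,\succ^{\ast})$ over $\succ^{\ast}\in\mathcal{E}(\succ)$ is $\mathcal{M}_{P}^{\ast}(\succ)$.
\end{remark}

We denote the ranges of the two mechanisms by
\begin{equation*}
\mathcal{R}_{P}^{EA}=\{EA_{P}(\succ,\succ^{\ast}):\ \succ^{\ast}\in\mathcal{E}(\succ)\},\qquad
\mathcal{R}_{P}^{SI}=\bigcup_{\succ^{\ast}\in\mathcal{E}(\succ)}\mathcal{SI}_{P}(\succ,\succ^{\ast}).
\end{equation*}
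Structures with partial orders have the following three properties (Kitahara and Okumura, 2021, 2024, 2026a).

\begin{description}
\item[(E)] $\mathcal{R}_{P}^{EA}\subseteq\mathcal{M}_{P}^{\ast}(\succ)$ for every $P$.

\item[(S)] $\mathcal{R}_{P}^{SI}\subseteq\mathcal{M}_{P}^{\ast}(\succ)$ for every $P$.

\item[(O)] $\mathcal{R}_{P}^{EA}=\mathcal{R}_{P}^{SI}$ for every $P$.
\end{description}

\section{Necessary and sufficient conditions}

\subsection{Constrained efficiency of the EADA mechanism}

The next two definitions involve priorities, capacities and an extension, but no preferences.

\begin{definition}
A \textbf{bypass} for $\succ^{\ast}$ consists of distinct schools $s_{0},\dots,s_{m}$ with $m\geq 1$, pairwise disjoint sets $N_{0},\dots,N_{m}\subseteq I$, students $a_{l}\in N_{l}$, and a student $k$. Writing $s=s_{0}$ and $j=a_{m}$, we require that
\begin{description}
\item[(B1)] $N_{0}$ excludes $k$ at $s$, and $N_{l}$ excludes $a_{l-1}$ at $s_{l}$ for $l=1,\dots,m$;

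\item[(B2)] $k\succ_{s}^{+}j$ and $k\nsucc_{s}j$.
\end{description}
\end{definition}

One can think of $N_{l}$ as the class that DA assigns to $s_{l}$. If each $a_{l}$ moves on to the next school, and $j$ closes the cycle by moving to $s$, then $j$ gets a seat that was denied to $k$.

\begin{definition}
A \textbf{trap} for $\succ^{\ast}$ is a bypass together with a student $i$ such that, with $N=N_{0}\cup\dots\cup N_{m}$,
\begin{description}
\item[(T1)] $k\succ_{s}i\succ_{s}j$;

\item[(T2)] $k\notin N$;

\item[(T3)] either $i\in N$, or there are a school $u\notin\{s_{0},\dots,s_{m}\}$ and a set $N_{u}\ni i$, disjoint from $N\cup\{k\}$, that excludes some student at $u$.
\end{description}
The trap is \textbf{direct} if $i\in\{a_{1},\dots,a_{m-1}\}$.
\end{definition}

Conditions (T2) and (T3) concern timing. The first allows $k$ to be eliminated before the exchange takes place. The second places $i$ at a school that rejects somebody, so that $i$ remains in the market. Then $k$ stops $i$ from applying to $s$, while $i$ has not yet been able to stop $j$. Our main theorem says that the mechanism can fail only if such a configuration exists.

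\begin{theorem}
Fix a structure and $\succ^{\ast}\in\mathcal{E}(\succ)$. Under the rejection rule, the following statements are equivalent.
\begin{description}
\item[(a)] There is no trap for $\succ^{\ast}$.

\item[(b)] $EA_{P}(\succ,\succ^{\ast})$ is constrained efficient for $\succ$ at every $P$.

\item[(c)] $EA_{P}(\succ,\succ^{\ast})$ is stable for $\succ$ at every $P$.

\item[(d)] $EA_{P}(\succ,\succ^{\ast})\in\mathcal{SI}_{P}(\succ,\succ^{\ast})$ at every $P$.
\end{description}
Under the preference rule, each of (b), (c) and (d) implies (a), and the four statements are equivalent if no school has a bare chain.
\end{theorem}

Partial orders have neither traps nor bare chains, so Theorem 1 contains Remark 4. The proof of necessity uses lists with at most three schools. Statement (d) compares the mechanisms at a single tie-breaking. It is in the spirit of Dur et al. (2019), who obtain EADA from a rule for selecting cycles in the consent model.

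Each school in a trap carries exactly one exclusion requirement. We can therefore apply Remark 3 school by school and remove the extension from the condition.

\begin{corollary}
Suppose that the rejection rule is used, or that no school has a bare chain. Then (E) holds if and only if there is no trap when ``$N$ excludes $a$ at $t$'' is read as follows: $|N|=q_{t}$, $a\notin N$, and $a\succ_{t}^{+}b$ for no $b\in N$.
\end{corollary}

The next example shows that Theorem 1 does not reduce to applying Remark 4 to the transitive closure. It also shows that the condition cannot be checked one school at a time.

\subsubsection*{\textbf{Example 2}}

Let $I=\{h,k,i,j\}$ and $S=\{s,t,u\}$, with unit capacities. The relation $\succ_{s}$ is the order $h,k,i,j$ with the pair $(k,j)$ deleted. Both $t$ and $u$ have the linear order $j,h,k,i$. The extension is unique, and there is no bare chain.

Student $i$ is below $k$ at $s$ and last at the other schools, so (T3) cannot hold. Hence EADA is always constrained efficient. Consider the lists
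\begin{equation*}
P_{h}:t,s,\qquad P_{j}:s,t,\qquad P_{k}:s,\qquad P_{i}:u.
\end{equation*}
EADA for $\succ$ gives $h$ and $j$ their first choices. EADA for $\succ^{+}$ gives them their second choices and helps nobody else.

Now change the order at $u$ to $j,h,i,k$. Then $N_{0}=\{h\}$ at $s$, $N_{1}=\{j\}$ at $t$, and $N_{u}=\{i\}$ form a trap. If $k$ and $i$ both list $s,u$, and the other two lists are as above, then only $k$ is eliminated in Round 1. Round 2 assigns $j$ to $s$, in violation of $i$'s priority.

\subsection{Outcome equivalence}

Bypasses and direct traps also give conditions for the SIC mechanism. The argument for (S) in part (ii) generalizes an example of Dur et al. (2019), which is Example 2 in Kitahara and Okumura (2026a).

\begin{theorem}
The following statements hold under either rule.
\begin{description}
\item[(i)] If no extension has a bypass, then for every $P$,
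\begin{equation*}
\mathcal{R}_{P}^{EA}=\mathcal{R}_{P}^{SI}=\mathcal{M}_{P}^{\ast}(\succ^{+})\subseteq\mathcal{M}_{P}^{\ast}(\succ).
\end{equation*}
In particular, (E), (S) and (O) hold.

\item[(ii)] If some extension has a direct trap, then (E), (S) and (O) all fail.
\end{description}
\end{theorem}

Let $L_{s}(k)=\{b\in I:k\succ_{s}b\}$ and $L_{s}^{+}(k)=\{b\in I:k\succ_{s}^{+}b\}$. The two parts of Theorem 2 meet when two schools admit by lottery alone.

\begin{corollary}
Suppose that two schools $t$ and $t'$ have empty priority relations, and that $|I|>q_{s}+q_{t}+q_{t'}$ for every other school $s$. Under either rule, each of (E), (S) and (O) holds if and only if
\begin{equation*}
|L_{s}^{+}(k)|\geq|I|-q_{s}
\end{equation*}
for every school $s$ and every head $k$ of an intransitive triple at $s$.
\end{corollary}

For partial orders, both ranges contain \emph{every} constrained efficient matching. This stronger conclusion has a simple exact condition, with no assumption on the other schools.

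\begin{theorem}
Under either rule, the following statements are equivalent.
\begin{description}
\item[(a)] $|L_{s}(k)|\geq|I|-q_{s}$ for every school $s$ and every head $k$ of an intransitive triple at $s$.

\item[(b)] $\mathcal{R}_{P}^{EA}=\mathcal{M}_{P}^{\ast}(\succ)$ for every $P$.

\item[(c)] $\mathcal{R}_{P}^{SI}=\mathcal{M}_{P}^{\ast}(\succ)$ for every $P$.
\end{description}
\end{theorem}

The inequality in (a) says that $k$ lacks priority over fewer than $q_{s}$ other students. Every stable matching therefore gives her $s$ or something better. When $q_{s}=1$, no head satisfies the inequality, so with unit capacities (a) is exactly transitivity. The first structure in Example 2 satisfies (E) but not (a).

\subsection{Testing the conditions}

A trap may involve many schools. Our last theorem shows that no characterization can avoid this. A \textbf{proper substructure} is obtained by deleting at least one student or school and restricting the priorities to what remains.

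\begin{theorem}
The following statements hold under either rule.
\begin{description}
\item[(i)] Deciding whether a given structure satisfies (E) is coNP-complete. The same is true of (S), and deciding (O) is coNP-hard. Hardness holds even if all capacities are one and $\succ$ is obtained from a profile of linear orders by deleting one pair at one school.

\item[(ii)] For every $n\geq 2$, there is a structure of this form with $2n+1$ schools and $2n+2$ students that violates (E), (S) and (O), although all its proper substructures satisfy all three.
\end{description}
\end{theorem}

By part (ii), no finite list of forbidden substructures characterizes any of the three properties. By part (i), none of them has a characterization that can be checked in polynomial time, unless $\mathrm{P}=\mathrm{NP}$. In the consent model, it is thus hard to decide whether even a single waiver is safe at all preference profiles.

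When the number of schools is bounded, traps can be found in polynomial time. One enumerates the named schools and students and the school at which $i$ sits, and then fills the remaining places in the sets by bipartite matching.

\section*{Concluding Remarks}

This paper has replaced transitivity by exact conditions in two results for partial orders. Constrained efficiency of EADA at all profiles is equivalent to the absence of traps, under the rejection rule in general and under the preference rule when there is no bare chain. Equality of either range with the set of constrained efficient matchings is equivalent to a counting condition at each school. The second condition is easy to test, whereas the first is coNP-complete.

Two questions are not settled here. We have no exact condition for the preference rule in the presence of bare chains. For (S) and (O) taken separately, we have an exact condition only in the markets of Corollary 2. By Theorem 4, a general condition for these properties must also allow configurations of unbounded size.

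\section*{References}

\begin{description}
\item Abdulkadiro\u{g}lu, A., S\"{o}nmez, T. 2003. School choice: A mechanism design approach. American Economic Review 93(3), 729--747.

\item Bando, K., Imamura, K., Kawase, Y. 2025. Properties of path-independent choice correspondences and their applications to efficient and stable matchings. arXiv:2502.09265.

\item Cseh, \'{A}., Juhos, A. 2018. Pairwise preferences in the stable marriage problem. arXiv:1810.00392.

\item Dur, U., Gitmez, A., Y\i lmaz, \"{O}. 2019. School choice under partial fairness. Theoretical Economics 14(4), 1309--1346.

\item Ehlers, L., Erdil, A. 2010. Efficient assignment respecting priorities. Journal of Economic Theory 145(3), 1269--1282.

\item Erdil, A. 2014. Strategy-proof stochastic assignment. Journal of Economic Theory 151, 146--162.

\item Erdil, A., Ergin, H. 2008. What's the matter with tie-breaking? Improving efficiency in school choice. American Economic Review 98(3), 669--689.

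\item Erdil, A., Kumano, T. 2019. Efficiency and stability under substitutable priorities with ties. Journal of Economic Theory 184, 104950.

\item Ergin, H. 2002. Efficient resource allocation on the basis of priorities. Econometrica 70(6), 2489--2497.

\item Gale, D., Shapley, L.S. 1962. College admissions and the stability of marriage. American Mathematical Monthly 69(1), 9--15.

\item Karp, R.M. 1972. Reducibility among combinatorial problems. In: Complexity of Computer Computations, Plenum Press, 85--103.

\item Kesten, O. 2010. School choice with consent. Quarterly Journal of Economics 125(3), 1297--1348.

\item Kitahara, M., Okumura, Y. 2021. Improving efficiency in school choice under partial priorities. International Journal of Game Theory 50, 971--987.

\item Kitahara, M., Okumura, Y. 2024. Extensions of partial priorities and stability in school choice. Mathematical Social Sciences 131, 1--4.

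\item Kitahara, M., Okumura, Y. 2026a. Stable improvement cycle mechanism versus efficiency-adjusted deferred acceptance mechanism beyond weak priority orders. arXiv:2609.12543.

\item Kitahara, M., Okumura, Y. 2026b. School choice problems with priority adjustments. arXiv:2609.12558.

\item Kuramochi, M., Nakamura, Y. 2026. Justified envy from rejected applicants in teacher assignment. arXiv:2612.30033.

\item Tang, Q., Yu, J. 2014. A new perspective on Kesten's school choice with consent idea. Journal of Economic Theory 154, 543--561.
\end{description}

\section*{Appendix}

We first prove seven lemmas and then derive the results in the text. Unless a rule is named, statements about EADA apply to both rules. The first lemma is the usual decomposition of a Pareto improvement into cycles.

\begin{lemma}
Let $\nu$ weakly dominate an individually rational and non-wasteful matching $\mu$. Then the same students are unmatched at $\mu$ and at $\nu$. If $\nu(j)\neq\mu(j)$, there are distinct schools $s_{0},\dots,s_{m}$ with $m\geq 1$, and students $a_{0},\dots,a_{m}$ with $a_{m}=j$, such that $\mu(a_{l})=s_{l}$ and $\nu(a_{l})=s_{l+1}$ for all $l$, where $s_{m+1}=s_{0}$.
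\end{lemma}

\textbf{Proof.} A student who is matched at $\mu$ is matched at $\nu$. By Remark 1, the numbers of matched students are equal, which proves the first assertion.

For each student $a$ who moves, draw an arc from $\mu(a)$ to $\nu(a)$. By Remark 1, every school has as many incoming arcs as outgoing arcs. The arcs therefore decompose into simple directed cycles, and we take the cycle containing the arc of $j$. \textbf{Q.E.D.}

\begin{lemma}
Let $\mu$ be the DA outcome for $\succ^{\ast}$, and let $\nu$ weakly dominate $\mu$. Suppose that $k$ desires $s$ at $\mu$, that $j\in\nu(s)$, and that $k\succ_{s}^{+}j$ but $k\nsucc_{s}j$. Then there is a bypass for $\succ^{\ast}$.
\end{lemma}

\textbf{Proof.} The set $\mu(s)$ excludes $k$, and $k\succ_{s}^{\ast}j$. Hence $j\notin\mu(s)$. Take the cycle given by Lemma 1, so that $s_{0}=s$, and put $N_{l}=\mu(s_{l})$. For $l\geq 1$, student $a_{l-1}$ desires $s_{l}$ at $\mu$, so $N_{l}$ excludes her. Thus (B1) and (B2) hold. \textbf{Q.E.D.}

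\medskip

We use the following facts about Round $r$ of EADA. A school $s$ rejects $i\in I^{r}$ if and only if $s$ is on her current list and $sP_{i}\hat{\mu}^{r}(i)$. In that case, $\hat{\mu}^{r}(s)$ excludes $i$ at $s$. Lists only shrink, and they keep the true order. Finally, a student belongs to $I^{r+1}$ if and only if $\hat{\mu}^{r}$ assigns her to a school in $S^{r+1}$.

Call Round $r\geq 2$ \textbf{regular} if every $i\in I^{r}$ still has $\hat{\mu}^{r-1}(i)$ on her list in that round.

\begin{lemma}
Round $r\geq 2$ is regular if the rejection rule is used or if $\hat{\mu}^{r-1}$ is fair for $\succ$. If Round $r$ is regular, then the restriction of $\hat{\mu}^{r-1}$ to $I^{r}$ is stable in $G^{r}$, and $\hat{\mu}^{r}$ weakly dominates $\hat{\mu}^{r-1}$.
\end{lemma}

\textbf{Proof.} Suppose that Round $r$ is not regular. Then some $k\in E^{r-1}$ claims a school $s$ and has priority over a member of $\hat{\mu}^{r-1}(s)$. Since $k$ desires $s$, the matching $\hat{\mu}^{r-1}$ is not fair. Moreover, $\hat{\mu}^{r-1}(s)$ does not exclude $k$, so $s$ did not reject $k$ in Round $r-1$. Hence the rejection rule is not in use.

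Now suppose that Round $r$ is regular. The restriction is then individually rational in $G^{r}$. If $i\in I^{r}$ desires $s$ in $G^{r}$, then $s$ rejected her in Round $r-1$. Hence $\hat{\mu}^{r-1}(s)$, which is contained in $I^{r}$, excludes her. This proves stability in $G^{r}$, and Remark 2 gives the last assertion. \textbf{Q.E.D.}

\medskip

By Lemma 3 and Remark 1, if Rounds $2,\dots,r$ are regular, then $\hat{\mu}^{1},\dots,\hat{\mu}^{r}$ are individually rational and non-wasteful. The next lemma adapts the arguments of Tang and Yu (2014) and of Kitahara and Okumura (2026a, Theorem 2).

\begin{lemma}
If Rounds $2,\dots,K$ are regular, then no matching that is stable for $\succ$ dominates $\hat{\mu}^{K}$.
\end{lemma}

\textbf{Proof.} Let $\nu$ be stable for $\succ$ and weakly dominate $\hat{\mu}^{K}$. By Lemma 3, $\nu$ weakly dominates every $\hat{\mu}^{r}$. We show by induction on $r$ that $\nu$ agrees with $\hat{\mu}^{r}$ on $E^{r}$, which gives $\nu=\hat{\mu}^{K}$.

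Assume this for all rounds before $r$, and suppose that $i\in E^{r}$ and $\nu(i)\neq\hat{\mu}^{r}(i)$. By Lemma 1, $t=\hat{\mu}^{r}(i)$ is a school, and some student $b$ satisfies $\nu(b)=t\neq\hat{\mu}^{r}(b)$. The induction hypothesis implies $b\in I^{r}$.

Suppose that a student $k$ eliminated before Round $r$ struck $t$ from $b$'s list. Then $k\succ_{t}b$ and, by the induction hypothesis, $k$ desires $t$ at $\nu$. This contradicts the fairness of $\nu$. Hence $t\in S^{r}$ is on $b$'s list in Round $r$.

Since $tP_{b}\hat{\mu}^{r}(b)$, school $t$ rejects $b$ in that round. Then $t\in S^{r+1}$ and $i\in I^{r+1}$, contrary to $i\in E^{r}$. \textbf{Q.E.D.}

\medskip

The next lemma is the main step. It finds a trap in the round in which a school was struck, which may be much earlier than the round in which a priority is violated.

\begin{lemma}
Let $r\geq 2$, and let Rounds $2,\dots,r$ be regular. Let $\nu$ be a matching that weakly dominates $\hat{\mu}^{r-1}$, agrees with it outside $I^{r}$, and gives each student in $I^{r}$ a school on her list in Round $r$. Suppose that $j\in I^{r}$, $\nu(j)=s$ and $i\succ_{s}j$, and that $s$ was struck from $i$'s list before Round $r$.

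Then there is a bypass for $\succ^{\ast}$. There is also a trap for $\succ^{\ast}$, unless the preference rule is used and $s$ has a bare chain.
\end{lemma}

\textbf{Proof.} Let $s$ be struck from $i$'s list at the end of Round $p<r$, through the claim of $k\in E^{p}$. Then $i,j\in I^{p+1}$ and $k\succ_{s}i\succ_{s}j$. Since $s$ is still on $j$'s list in Round $r$, we have $k\nsucc_{s}j$.

By Lemma 3, $\nu$ weakly dominates $\hat{\mu}^{p}$, which weakly dominates $\hat{\mu}^{1}$. Student $k$ desires $s$ at $\hat{\mu}^{p}$, and hence at $\hat{\mu}^{1}$. Lemma 2 now gives a bypass. For the second assertion, we distinguish two cases.

First, suppose that $s$ did not reject $k$ in Round $p$. Then the preference rule is used, and $s$ was struck from $k$'s list at the end of some Round $p'<p$ by a student $k'\succ_{s}k$. Both $i$ and $j$ belong to $I^{p'+1}$ and still listed $s$ in Round $p$. Hence $k'\nsucc_{s}i$ and $k'\nsucc_{s}j$, and $k',k,i,j$ is a bare chain.

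Second, suppose that $s$ rejected $k$ in Round $p$. Then $\hat{\mu}^{p}(s)$ excludes $k$. Since $k\succ_{s}^{\ast}j$, we have $j\notin\hat{\mu}^{p}(s)$. Apply Lemma 1 to $\hat{\mu}^{p}$, $\nu$ and $j$. We obtain schools $s_{0}=s,s_{1},\dots,s_{m}$ and students $a_{0},\dots,a_{m}=j$. Put $N_{l}=\hat{\mu}^{p}(s_{l})$.

Each $a_{l}$ belongs to $I^{p+1}$, because her assignments at $\hat{\mu}^{p}$ and $\nu$ differ. The school $\nu(a_{l})$ is on her list in Round $r$ if $a_{l}\in I^{r}$, and in her last round otherwise. In either case, it is on her list in Round $p$. She prefers it to $\hat{\mu}^{p}(a_{l})$, so it rejected her in Round $p$. Therefore (B1) holds, and all of $s_{0},\dots,s_{m}$ lie in $S^{p+1}$. We have already verified (B2) and (T1).

Since $k\in E^{p}$, she is not assigned by $\hat{\mu}^{p}$ to a school in $S^{p+1}$. This gives (T2). Since $i\in I^{p+1}$, the school $u=\hat{\mu}^{p}(i)$ lies in $S^{p+1}$. If $u$ is one of $s_{0},\dots,s_{m}$, then $i\in N$. Otherwise, $N_{u}=\hat{\mu}^{p}(u)$ contains $i$, is disjoint from $N\cup\{k\}$, and excludes a student whom $u$ rejected in Round $p$. Thus (T3) holds. \textbf{Q.E.D.}

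\begin{lemma}
Fix $\succ^{\ast}$, and assume one of the following:
\begin{description}
\item[(1)] there is no trap, and the rejection rule is used;

\item[(2)] there is no trap and no bare chain;

\item[(3)] there is no bypass.
\end{description}
Then, for every $P$, the matching $EA_{P}(\succ,\succ^{\ast})$ belongs to both $\mathcal{M}_{P}^{\ast}(\succ)$ and $\mathcal{SI}_{P}(\succ,\succ^{\ast})$.
\end{lemma}

\textbf{Proof.} We show by induction on $r$ that Rounds $2,\dots,r$ are regular and that $\hat{\mu}^{r}$ is reached from $\hat{\mu}^{1}$ by stable improvement cycles for $P$ and $\succ$. There is nothing to prove for $r=1$.

Assume the statement for $r-1$. By Remark 5, $\hat{\mu}^{r-1}$ is stable for $\succ$. By Lemma 3, Round $r$ is regular and the restriction of $\hat{\mu}^{r-1}$ is stable in $G^{r}$. By Remarks 2, 5 and 6, a finite sequence of stable improvement cycles \emph{of the problem $G^{r}$} leads from this restriction to the DA outcome of $G^{r}$. Extend the matchings in this sequence to $I$ by giving the eliminated students their fixed assignments.

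Consider one of these cycles, leading from $\lambda$ to $\nu$, and a student $j$ whom it moves to a school $s$. Then $j\in I^{r}$, and $s\in S^{r}$ is on her list in Round $r$. Suppose that some student $i$ desires $s$ at $\lambda$ according to $P_{i}$, and that $i\succ_{s}j$. Since $\lambda$ is individually rational, $s$ is on $i$'s true list. There are three cases.

First, suppose that $s$ was struck from $i$'s list before Round $r$. The matching $\nu$ satisfies the hypotheses of Lemma 5, whose conclusion contradicts each of (1), (2) and (3).

Second, suppose that $s$ was not struck from her list and that $i\in I^{r}$. Then $i$ desires $s$ in $G^{r}$, and $i\succ_{s}^{\ast}j$. This contradicts the definition of a stable improvement cycle of $G^{r}$.

Third, suppose that $s$ was not struck from her list and that $i\in E^{p}$ for some $p<r$. Since $\lambda(i)=\hat{\mu}^{p}(i)$, school $s$ rejected $i$ in Round $p$, and she claimed it under either rule. Then $s$ is not on $j$'s list in Round $r$, again a contradiction.

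Thus no such $i$ exists, and the cycle is a stable improvement cycle for $P$ and $\succ$. This completes the induction.

By Remark 5 and Lemma 4, $\hat{\mu}^{K}$ is constrained efficient. By Remark 5 again, it has no stable improvement cycle, so it is an SIC outcome. \textbf{Q.E.D.}

\begin{lemma}
If there is a trap for $\succ^{\ast}$, then $EA_{P}(\succ,\succ^{\ast})$ is not fair for $\succ$ at some $P$. If there is a direct trap for $\succ^{\ast}$, then $\mathcal{SI}_{P'}(\succ,\succ^{\ast})\not\subseteq\mathcal{M}_{P'}^{\ast}(\succ)$ at some $P'$.
\end{lemma}

\textbf{Proof.} Fix a trap and put $s_{m+1}=s$. If $i\notin N$, take $u$ and $N_{u}$ from (T3), and let $x$ be a student whom $N_{u}$ excludes at $u$. If $i\in N$, all references to $u$, $N_{u}$ and $x$ below are to be omitted. Note that $x\notin N_{u}$, so $x\neq i$. Also, $i\notin N_{0}$, because $k\succ_{s}^{\ast}i$.

Define the \emph{basic lists} as follows.
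\begin{itemize}
\item Student $a_{l}$ lists $s_{l+1},s_{l}$, for $l=0,\dots,m$.

\item Every other member of $N_{l}$ lists only $s_{l}$, and every member of $N_{u}$ lists only $u$.

\item Student $k$ lists only $s$. All remaining students list no school.
\end{itemize}
Obtain $P$ by adding $s$ at the top of $i$'s list and $u$ at the top of $x$'s list. Let $\mu$ assign $N_{l}$ to $s_{l}$ and $N_{u}$ to $u$, and leave everybody else unmatched. Let $\nu$ be obtained from $\mu$ by moving each $a_{l}$ to $s_{l+1}$.

First, we show that $\hat{\mu}^{1}=\mu$. At $\mu$, the students $k$, $i$ and $j$ desire $s$, the student $a_{l-1}$ desires $s_{l}$ for $1\leq l\leq m$, and $x$ desires $u$. Nobody desires anything else. Each of these students is excluded at the school in question, so $\mu$ is stable for $\succ^{\ast}$. Hence $\hat{\mu}^{1}$ weakly dominates $\mu$.

By Lemma 1, $k$ is unmatched at $\hat{\mu}^{1}$. Fairness for $\succ^{\ast}$ then prevents $i$ and $j$ from being assigned to $s$, so nobody moves into $s$. Every other move of a matched student to a desired school goes forward in the order $s_{0},\dots,s_{m},u$. Such moves form no cycle, and Lemma 1 gives $\hat{\mu}^{1}=\mu$.

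Second, we compute Round 2. Each of $s_{0},\dots,s_{m},u$ rejects somebody in Round 1, so exactly the unmatched students are eliminated. Under both rules, $k$ claims $s$, and $x$ claims $u$ if she is unmatched. There are no other claims. The claim of $x$ has no effect, because the remaining students who list $u$ are then the members of $N_{u}$, who are ranked above her. The claim of $k$ strikes $s$ from the list of $i$, but not from the lists of $j$ and the members of $N_{0}$.

In $G^{2}$, the matching $\nu$ gives every student the first school on her list, except for $x$ if $x\in I^{2}$. In that case, $x$ desires only $u$, where $N_{u}$ excludes her. Thus $\nu$ is stable in $G^{2}$. A cycle in Lemma 1 involves at least two students who gain, so no matching of $G^{2}$ dominates $\nu$. Hence $\hat{\mu}^{2}=\nu$.

School $s$ rejects nobody in Round 2, so its final class is $\nu(s)$. This class contains $j$ but not $i$. Since $s$ is $i$'s true first choice and $i\succ_{s}j$, the EADA outcome is not fair.

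Finally, suppose that the trap is direct, with $i=a_{l}$ and $1\leq l\leq m-1$. Let $P'$ consist of the basic lists, except that $i$ lists $s_{l+1},s,s_{l}$. The students desire the same schools at $\mu$ as before, so the first step shows that $\mu$ is the DA outcome at $P'$.

Any stable improvement cycle of $\mu$ would have to move $i$ or $j$ into $s$. This is impossible, because $k$ and $i$ desire $s$ and $k\succ_{s}i\succ_{s}j$. Thus $\mu$ is the only SIC outcome.

At $\nu$, only $k$ desires a school, namely $s$. This school is full, and $k$ has priority neither over $j$ nor over any member of $N_{0}$. Hence $\nu$ is stable for $\succ$, and it dominates $\mu$. \textbf{Q.E.D.}

\subparagraph*{Proof of Proposition 1}

Under the rejection rule, every round after the first is regular by Lemma 3. The result follows from Lemma 4. \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 1}

Under either rule, (b) implies (c) by definition, (d) implies (c) by Remark 5, and (c) implies (a) by Lemma 7. If the rejection rule is used or there is no bare chain, then (a) implies (b) and (d) by Lemma 6. \textbf{Q.E.D.}

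\subparagraph*{Proof of Theorem 2}

For (i), fix $P$ and $\succ^{\ast}$, and let $\mu^{1}$ be the DA outcome. We claim that a matching $\lambda$ that weakly dominates $\mu^{1}$ has the same stable improvement cycles for $\succ$ and for $\succ^{+}$.

A cycle for $\succ^{+}$ is clearly a cycle for $\succ$. Conversely, suppose that a cycle for $\succ$ moves $j$ to $s$, while some $k$ with $k\succ_{s}^{+}j$ desires $s$ at $\lambda$. Then $k\nsucc_{s}j$, and $k$ desires $s$ at $\mu^{1}$. Lemma 2, applied to the matching obtained by executing the cycle, gives a bypass. This contradiction proves the claim.

It follows that $\mathcal{SI}_{P}(\succ,\succ^{\ast})=\mathcal{SI}_{P}(\succ^{+},\succ^{\ast})$ for every extension. By Remark 7, $\mathcal{R}_{P}^{SI}=\mathcal{M}_{P}^{\ast}(\succ^{+})$. By Lemma 6,
\begin{equation*}
\mathcal{R}_{P}^{EA}\subseteq\mathcal{M}_{P}^{\ast}(\succ^{+})\cap\mathcal{M}_{P}^{\ast}(\succ).
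\end{equation*}

It remains to show that every $\mu\in\mathcal{M}_{P}^{\ast}(\succ^{+})$ belongs to $\mathcal{R}_{P}^{EA}$. We argue as in Kitahara and Okumura (2024). By Remark 3, some extension $\succ^{\ast}$ ranks each $\mu(s)$ above all students who desire $s$. Then $\mu$ is stable for $\succ^{\ast}$, so the DA outcome weakly dominates $\mu$. By Lemma 6, $EA_{P}(\succ,\succ^{\ast})$ is an SIC outcome and therefore also weakly dominates $\mu$. It is stable for $\succ^{+}$ by the displayed inclusion, so it equals $\mu$.

For (ii), Lemma 7 shows that (E) and (S) fail. It also gives an unstable EADA outcome, whereas all SIC outcomes are stable by Remark 5. Hence (O) fails. \textbf{Q.E.D.}

\subparagraph*{Proof of Corollary 2}

A set that excludes $k$ at $s$ consists of $q_{s}$ students outside $L_{s}^{+}(k)\cup\{k\}$. The student $k$ in a bypass is the head of an intransitive triple at $s_{0}$. Hence the stated inequalities rule out every bypass, and Theorem 2(i) applies.

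Suppose instead that the inequality fails for a triple $(k,i,j)$ at $s$. Then $s\notin\{t,t'\}$, and we can choose a set $N_{0}$ of $q_{s}$ students outside $L_{s}^{+}(k)\cup\{k\}$. It contains neither $i$ nor $j$. Since $|I|>q_{s}+q_{t}+q_{t'}$, there are disjoint sets $N_{1}\ni i$ and $N_{2}\ni j$, of sizes $q_{t}$ and $q_{t'}$, that avoid $N_{0}\cup\{k\}$.

Pick $a_{0}\in N_{0}$. By Remark 3, there is an extension under which $N_{0}$ excludes $k$ at $s$, $N_{1}$ excludes $a_{0}$ at $t$, and $N_{2}$ excludes $i$ at $t'$. This is a direct trap with $a_{1}=i$ and $a_{2}=j$, and Theorem 2(ii) applies. \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 3}

Assume (a), and let $k$ be the head of an intransitive triple at $s$. Any set of $q_{s}$ students other than $k$ contains a member of $L_{s}(k)$. This has two consequences. First, no set excludes $k$ at $s$ under any extension, so there is no bypass. Second, $k$ does not desire $s$ at any matching that is stable for $\succ$.

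The relations $\succ_{s}$ and $\succ_{s}^{+}$ differ only in pairs whose first member is such a head. Thus $\succ$ and $\succ^{+}$ have the same stable matchings, and $\mathcal{M}_{P}^{\ast}(\succ^{+})=\mathcal{M}_{P}^{\ast}(\succ)$. Theorem 2(i) now gives (b) and (c).

Suppose that (a) fails for a triple $(k,i,j)$ at $s$. Then there is a set $A\ni j$ of $q_{s}$ students outside $L_{s}(k)\cup\{k\}$. Let the students in $A\cup\{k\}$ list only $s$, and let the others list no school. The matching that assigns $A$ to $s$ and leaves the others unmatched is stable, and no matching dominates it.

Every extension ranks $k$ above $j$, so DA admits $k$ to $s$. The SIC mechanism does not change the DA outcome at this profile. Nor does EADA, because the one rejected student has priority over no admitted student, and so Round 2 repeats the assignment without any rejection. The constrained efficient matching above therefore lies in neither range, and (b) and (c) fail. \textbf{Q.E.D.}

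\subparagraph*{Proof of Theorem 4}

First, we show membership in coNP. A violation of (E) is certified by $P$, an extension and, if the EADA outcome is stable, a stable matching that dominates it. A violation of (S) is certified by $P$, an extension, a complete run of SIC and a stable matching that dominates its outcome. EADA has at most $|I|$ rounds, and a run of SIC has at most $|I||S|$ cycles. Both certificates can therefore be checked in polynomial time.

Second, we reduce from three-dimensional matching, which is NP-complete (Karp, 1972). An instance consists of disjoint sets $X=\{x_{1},\dots,x_{n}\}$, $Y$ and $Z$, each of size $n\geq 2$, and a set $T\subseteq X\times Y\times Z$. A solution is a set of $n$ pairwise disjoint triples in $T$. Let $T_{l}$ be the set of triples in $T$ that contain $x_{l}$.

The students are $c_{0},\dots,c_{n}$, the triples in $T$, and one more student $k$. The schools are the elements of $Y\cup Z$ and one more school $s$. Every school has one seat. Give each student a \emph{level}:
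\begin{equation*}
\ell(c_{l})=2l,\qquad\ell(\tau)=2l-1\ \text{ for }\tau\in T_{l},\qquad\ell(k)=2n+1.
\end{equation*}

Each school $t\in Y\cup Z$ ranks the students linearly by a score, with lower scores first and ties broken arbitrarily. A student's score is her level, with one exception. If $\tau\in T_{l}$ contains $t$, then its score at $t$ is $2l-\frac{5}{2}$ when $t\in Y$, and $2l+\frac{1}{2}$ when $t\in Z$. The exception moves $\tau$ past exactly one student of another level whose level is adjacent to its own, namely $c_{l-1}$ or $c_{l}$, and reverses no other comparison between different levels. Hence $b\succ_{t}a$ and $\ell(b)>\ell(a)$ hold together if and only if, for some $l$,
\begin{equation}
\begin{aligned}
&t\in Y,\ a=c_{l-1},\ \text{and }b\in T_{l}\text{ contains }t;\ \text{ or}\\
&t\in Z,\ b=c_{l},\ \text{and }a\in T_{l}\text{ contains }t.
\end{aligned}
\label{step}
\end{equation}
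In particular, $b\succ_{t}a$ implies $\ell(b)\leq\ell(a)+1$.

At $s$, take a linear order that begins with $c_{0},k,c_{1},c_{n}$, and delete the pair $(k,c_{n})$. Since $k\succ_{s}c_{1}\succ_{s}c_{n}$, the transitive closure restores this pair, and the extension is unique.

Suppose that there is a bypass. By (B2), its school $s_{0}$ is $s$, and its two distinguished students are $k$ and $a_{m}=c_{n}$. By (B1), $a_{0}=c_{0}$ and $a_{l}\succ_{s_{l}}a_{l-1}$ for $l=1,\dots,m$. The schools $s_{1},\dots,s_{m}$ are distinct elements of $Y\cup Z$, so $m\leq 2n$. Along $a_{0},\dots,a_{m}$, the level goes from $0$ to $2n$ and rises by at most one at each step. Therefore $m=2n$, and the level rises by exactly one at every step.

By (\ref{step}), $a_{2l-1}$ is a triple in $T_{l}$ that contains $s_{2l-1}\in Y$ and $s_{2l}\in Z$. Since the schools are distinct, these $n$ triples form a solution.

Conversely, let $\tau_{l}=(x_{l},y_{l},z_{l})$, $l=1,\dots,n$, be a solution. By (\ref{step}), the students
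\begin{equation*}
c_{0},\tau_{1},c_{1},\dots,\tau_{n},c_{n},
\end{equation*}
placed at the schools $s,y_{1},z_{1},\dots,y_{n},z_{n}$ respectively, form a direct trap with $i=c_{1}$ and $j=c_{n}$.

By Theorem 2, properties (E), (S) and (O) all fail if the instance has a solution, and all hold if it has none. The construction takes polynomial time, which proves (i).

Finally, for (ii), let $T$ consist of $n$ disjoint triples. The resulting structure has $2n+1$ schools and $2n+2$ students, and it violates all three properties. The argument above shows that each of its bypasses uses every school and every student.

Consider a proper substructure. If it omits $s$, $k$, $c_{1}$ or $c_{n}$, then all its priorities are transitive, and it has no bypass. Otherwise, its only extension is the restriction of the original extension. Any bypass in it would then be a bypass of the original structure that omits a school or a student, which is impossible. Theorem 2(i) shows that the substructure satisfies (E), (S) and (O). \textbf{Q.E.D.}

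\end{document}
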